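\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bp}{\bm{p}}
\newcommand{\hb}{\hat{\bm{b}}}
\newcommand{\hp}{\hat{\bm{p}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{A Short Proof of Consistency and Asymptotic Normality for Divergence-Based Estimators in Item Response Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Itaya and Hayashi (2025) introduced estimators of item difficulty based on density power divergence and $\gamma$-divergence, and derived their consistency and asymptotic normality from empirical process results. This note obtains both conclusions from a single identity. Because a test has finitely many response patterns, the population estimating function, evaluated at the estimator, equals a continuous matrix times the sampling error of the pattern frequencies. The ordinary central limit theorem and Slutsky's lemma then complete the proof. The response distribution is arbitrary, and no uniform law of large numbers, Lipschitz bound, or implicit function theorem is invoked. As in the original proof, the estimator is taken in the compact parameter set. Separately, we show that this convention cannot be dropped in general, and we give conditions under which all sample roots stay bounded.
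\end{abstract}

\section{Introduction}

Item response theory (IRT) describes test data through respondent abilities and item parameters. Guessing and careless answers can distort likelihood-based estimates of these parameters. Itaya and Hayashi (2025) therefore constructed estimators from the density power divergence (DPD) of Basu et al.~(1998) and the $\gamma$-divergence of Fujisawa and Eguchi (2008). Their main result, Theorem 3.1, asserts consistency and asymptotic normality whether or not the model is correctly specified.

One route to such a result is the general theory of estimating equations. The original proof combines a Glivenko--Cantelli theorem and a Lipschitz bound with Theorems 5.7 and 5.21 of van der Vaart (2000). The latter theorem rests on the Donsker property of Lipschitz classes. The classical alternative expands the sample equation, which requires control of a random Jacobian or of second derivatives near the limit (van der Vaart, 2000, Theorem 5.41). For a different family of robust estimators for categorical data, Welz (2026) likewise works with uniform convergence of the sample loss and its Hessian.

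A second route, closer to ours, treats the estimator as a function of multinomial frequencies (Birch, 1964). Its elementary form constructs a local solution by the implicit function theorem and applies the delta method (Cox, 1984; see also Benichou \& Gail, 1989). A separate consistency argument then identifies the given estimator with that local solution.

We borrow the frequency vector from this second route. From Huber (1967) we borrow the idea of first finding the limit law of the \emph{population} estimating function at the estimator. Neither idea is new. Our observation is that, for an equation linear in the frequencies, Huber's approximation becomes an exact identity that also gives consistency. There is then no solution map to construct and no random function to expand.

The model is recalled below, and Section \ref{sec:est} defines the estimators. Section \ref{sec:asym} contains the theorem and its whole proof. Section \ref{sec:set} explains the role of the compact parameter set, and Section \ref{sec:conc} concludes. The appendices support Section \ref{sec:set} only.

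\subsection{IRT Model}

In the one-parameter logistic model with difficulties $\bb\in\mathbb{R}^J$ and scale factor $D>0$, a respondent of ability $\theta$ answers item $j$ correctly with probability
\[
P_j(\theta)=\frac{1}{1+\exp(-D(\theta-b_j))}.
\]
Write $Q_j=1-P_j$, and let $f$ be the standard normal density. A pattern $\bu\in\{0,1\}^J$ has conditional and marginal probabilities
\[
q(\bu|\theta;\bb)=\prod_{j=1}^J P_j(\theta)^{u_j}Q_j(\theta)^{1-u_j},
\qquad
q(\bu;\bb)=\int q(\bu|\theta;\bb)f(\theta)\,d\theta>0 .
\]
The score $\xi(\bu,\theta,\bb)=\nabla_{\bb}\log q(\bu|\theta;\bb)$ has components $\xi_j=D(P_j(\theta)-u_j)$.

\section{Robust Estimation}\label{sec:est}

Let $\alpha>0$ stand for the hyperparameter $\beta$ of DPD or the hyperparameter $\gamma$ of $\gamma$-divergence. Suppressing the argument $\bb$, put
\[
m_{\bu}=\frac{\int q(\bu|\theta;\bb)^{1+\alpha}f(\theta)\,d\theta}{q(\bu;\bb)},
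\qquad
s_{\bu}=\frac{\int q(\bu|\theta;\bb)^{1+\alpha}\xi(\bu,\theta,\bb)f(\theta)\,d\theta}{q(\bu;\bb)},
\]
and let $\bar m=\sum_{\bv}q(\bv;\bb)m_{\bv}$ and $\bar s=\sum_{\bv}q(\bv;\bb)s_{\bv}$. The estimating functions of Itaya and Hayashi (2025, Eqs.~3.1 and 3.2) are
\begin{equation}\label{eq:psi}
\psi_\beta(\bb;\bu)=-s_{\bu}+\bar s,
\qquad
\psi_\gamma(\bb;\bu)=-\bar m\,s_{\bu}+m_{\bu}\,\bar s .
\end{equation}
From here on, $\psi$ denotes either one.

The function $\psi$ is continuously differentiable in $\bb$. Indeed, $0<q(\bu|\theta;\bb)<1$, $|\xi_j|\le D$ and $|\partial\xi_j/\partial b_k|\le D^2$, while $\nabla_{\bb}\,q(\bu|\theta;\bb)^a=a\,q(\bu|\theta;\bb)^a\xi$ for $a>0$. Every integrand above and its first derivatives are thus continuous and bounded by a constant multiple of $f$. Dominated convergence applies, and the denominators are positive.

Let $\bu_1,\dots,\bu_I$ be i.i.d.\ from an arbitrary distribution $p$ on $\{0,1\}^J$, and define
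\begin{align*}
\Psi^{(I)}(\bb)&=\frac1I\sum_{i=1}^I\psi(\bb;\bu_i),
&\Psi(\bb)&=\E[\psi(\bb;\bu)],\\
V(\bb)&=\E\biggl[\frac{\partial\psi(\bb;\bu)}{\partial\bb^\top}\biggr],
&K(\bb)&=\E[\psi(\bb;\bu)\psi(\bb;\bu)^\top].
\end{align*}
The expectations are finite sums, so $V$ is the Jacobian matrix of $\Psi$. The estimator $\hb$ is a root of $\Psi^{(I)}$.

\section{Properties of the Robust Estimators}

\subsection{Asymptotic Properties}\label{sec:asym}

We write $\xrightarrow{P}$ and $\rightsquigarrow$ for convergence in probability and in distribution as $I\to\infty$.

\begin{theorem}[Itaya \& Hayashi, 2025]\label{thm}
Let $\mathcal{B}\subset\mathbb{R}^J$ be compact, and let an interior point $\bb^*$ be the only root of $\Psi$ in $\mathcal{B}$. Let $\hb$ be any estimator that, with probability tending to one, is a root of $\Psi^{(I)}$ in $\mathcal{B}$. Then $\hb\xrightarrow{P}\bb^*$. If $V=V(\bb^*)$ is nonsingular, then also
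\[
\sqrt I\,(\hb-\bb^*)\rightsquigarrow
\mathcal{N}\bigl(\bm0,\;V^{-1}K(\bb^*)(V^{-1})^\top\bigr).
\]
\end{theorem}

\begin{proof}
Let $\bp$ and $\hp$ be the vectors of probabilities and sample proportions of the $2^J$ patterns. By the central limit theorem,
\[
Z_I=\sqrt I\,(\bp-\hp)\rightsquigarrow Z\sim\mathcal{N}\bigl(\bm0,\operatorname{diag}(\bp)-\bp\bp^\top\bigr).
\]
Let $A(\bb)$ be the $J\times2^J$ matrix with columns $\psi(\bb;\bu)$. It is continuous in $\bb$, and $\Psi=A\bp$ and $\Psi^{(I)}=A\hp$. With probability tending to one, $A(\hb)\hp=\bm0$, and hence
\begin{equation}\label{eq:key}
\sqrt I\,\Psi(\hb)=A(\hb)Z_I .
\end{equation}

First, $A$ is bounded on $\mathcal{B}$, so Eq.~\eqref{eq:key} gives $\Psi(\hb)\xrightarrow{P}\bm0$. For each $\epsilon>0$, the continuous function $\|\Psi\|$ has no zero on the compact set $\{\bb\in\mathcal{B}:\|\bb-\bb^*\|\ge\epsilon\}$, so it is bounded away from zero there. Therefore $\hb\xrightarrow{P}\bb^*$.

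Next, $A(\hb)\xrightarrow{P}A(\bb^*)$ by continuity, so Eq.~\eqref{eq:key} and Slutsky's lemma give
\begin{equation}\label{eq:lim}
\sqrt I\,\Psi(\hb)\rightsquigarrow A(\bb^*)Z\sim\mathcal{N}\bigl(\bm0,K(\bb^*)\bigr).
\end{equation}
The covariance follows from $A(\bb^*)\operatorname{diag}(\bp)A(\bb^*)^\top=K(\bb^*)$ and $A(\bb^*)\bp=\bm0$.

Finally, differentiability at $\bb^*$ means that $V^{-1}\Psi(\bb)=\bb-\bb^*+o(\|\bb-\bb^*\|)$ as $\bb\to\bb^*$. In particular, $\|\bb-\bb^*\|\le2\|V^{-1}\Psi(\bb)\|$ near $\bb^*$, so the remainder is also $o(\|\Psi(\bb)\|)$. By consistency,
\[
\sqrt I\,(\hb-\bb^*)=V^{-1}\sqrt I\,\Psi(\hb)+o_P(1)\,\bigl\|\sqrt I\,\Psi(\hb)\bigr\| .
\]
By Eq.~\eqref{eq:lim}, the first term has the stated limit and the second tends to zero in probability.
\end{proof}

The only regularity used is continuity of $\psi$ and differentiability of $\Psi$ at the single point $\bb^*$. The distribution $p$ may lie outside the model and may give some patterns probability zero. The matrix $K(\bb^*)$ may be singular, $\mathcal{B}$ need not be convex, and the sample equation may have several roots.

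\subsection{The Role of the Parameter Set}\label{sec:set}

The original statement does not write out the condition $\hb\in\mathcal{B}$. Its proof uses the condition, since uniform convergence and separation of the root are established only on $\mathcal{B}$. One might instead assume that $\bb^*$ is the only root of $\Psi$ in all of $\mathbb{R}^J$ and allow $\hb$ to be any sample root. The next result shows that this reading is valid in the usual settings but false in general.

\begin{proposition}\label{prop}
Let $D>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that $0<\alpha<1$ and that $p(\bu)>0$ for every $\bu$. For either divergence, there is a compact set that contains all roots of $\Psi^{(I)}$ with probability tending to one.
\item[(b)] For $\gamma$-divergence with $\gamma=1$ and $J=3$, there is a distribution $p$ for which $\Psi$ has exactly one root $\bb^*$ in $\mathbb{R}^3$ and $V(\bb^*)$ is nonsingular, yet some estimator that solves $\Psi^{(I)}(\hb)=\bm0$ with probability tending to one is inconsistent.
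\end{enumerate}
\end{proposition}

The proofs are given in Appendices \ref{appA} and \ref{appB}. In case (a), if $\bb^*$ is the only root in $\mathbb{R}^J$, we may enlarge $\mathcal{B}$, and Theorem \ref{thm} then covers every choice of sample root. Part (b) shows that the condition $\hb\in\mathcal{B}$ cannot simply be deleted from the theorem, whichever proof is used.

\section{Conclusion and Future Directions}\label{sec:conc}

Consistency and asymptotic normality of both robust estimators follow from Eq.~\eqref{eq:key}. Boundedness of $A$ yields the first, and continuity of $A$, with one derivative of $\Psi$, yields the second. The same proof applies to two- and three-parameter, polytomous, and multidimensional models whenever the corresponding continuity, uniqueness, and derivative conditions hold. It relies on a fixed, finite set of response patterns. Tests whose length grows with the sample size would need a different argument.

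\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Basu, A., Harris, I. R., Hjort, N. L., \& Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika, 85}, 549--559.
\item Benichou, J., \& Gail, M. H. (1989). A delta method for implicitly defined random variables. \emph{The American Statistician, 43}, 41--44.
\item Birch, M. W. (1964). A new proof of the Pearson--Fisher theorem. \emph{The Annals of Mathematical Statistics, 35}, 817--824.
\item Cox, C. (1984). An elementary introduction to maximum likelihood estimation for multinomial models: Birch's theorem and the delta method. \emph{The American Statistician, 38}, 283--287.
\item Crandall, M. G., \& Rabinowitz, P. H. (1971). Bifurcation from simple eigenvalues. \emph{Journal of Functional Analysis, 8}, 321--340.
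\item Fujisawa, H., \& Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{Journal of Multivariate Analysis, 99}, 2053--2081.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, 1}, 221--233.
\item Itaya, Y., \& Hayashi, K. (2025). \emph{Robust estimation of item parameters via divergence measures in item response theory}. arXiv:2502.10741.
\item van der Vaart, A. W. (2000). \emph{Asymptotic statistics}. Cambridge University Press.
\item Welz, M. (2026). \emph{Robust estimation and inference with categorical data}. arXiv:2403.11954, version of September 2026.
\end{list}}

\section*{Appendix}
\appendix

\section{Boundedness of the Sample Roots}\label{appA}

This appendix proves Proposition \ref{prop}(a). We write $g\asymp h$ if $g/h$ lies between two positive constants independent of $\bb$, and $c,C$ denote such constants.

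The functions $\log P_j$ and $\log Q_j$ are $D$-Lipschitz in $\theta$, and $\int e^{a|\theta|}f(\theta)\,d\theta<\infty$ for every $a$. The integral against $f$ of any fixed product of powers of the $P_j$ and $Q_j$ is therefore comparable to the value of that product at $\theta=0$. Thus
\begin{equation}\label{eq:comp}
q(\bu;\bb)\asymp q(\bu|0;\bb),
\qquad
m_{\bu}\asymp\frac{s_{\bu,j}}{P_j(0)-u_j}\asymp q(\bu|0;\bb)^\alpha .
\end{equation}
Also $m_{\bu}\le1$ and $|s_{\bu,j}|\le D$, and Jensen's inequality gives $2^{-J\alpha}\le\bar m\le1$.

With probability tending to one, $\hat p(\bu)\ge p(\bu)/2$ for all $\bu$. On this event, let $\bb$ be a sample root, fix $j$, and put $\pi=P_j(0)$. Patterns with $v_j=0$ contribute positively to $\bar s_j$, and the others have $q(\bv;\bb)\le C\pi$. Hence $\bar s_j\ge-C\pi$. By Eq.~\eqref{eq:comp}, $-s_{\bu,j}\ge-C\pi$ for every $\bu$. Moreover, some pattern with $u_j=1$ has $q(\bu|0;\bb)\ge2^{1-J}\pi$, and for this pattern $-s_{\bu,j}\ge c\pi^\alpha(1-\pi)$. For either function in Eq.~\eqref{eq:psi}, we obtain
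\[
0=\Psi^{(I)}_j(\bb)\ge c\,\pi^\alpha(1-\pi)-C\pi .
\]
Since $\alpha<1$, this bounds $\pi$ away from $0$. The symmetry $(\bu,\theta,\bb)\mapsto(\bm1-\bu,-\theta,-\bb)$ bounds it away from $1$. Hence $|b_j|$ is bounded by a constant. \qed

\section{Sample Roots That Escape to Infinity}\label{appB}

This appendix proves Proposition \ref{prop}(b). Let $J=3$ and $\gamma=1$. Put $x_j=e^{-Db_j}$, $z=e^{D\theta}$ and $M_n=\int z^nf(\theta)\,d\theta$. Write $|\bu|=\sum_ju_j$ and $\bx^{\bu}=\prod_jx_j^{u_j}$. We take $p$ proportional to the weights
\begin{equation}\label{eq:w}
w_{\bu}=1,\ 0,\ \lambda,\ t\quad\text{for}\quad|\bu|=0,\ 1,\ 2,\ 3,
\qquad\text{where}\quad\lambda=\frac{M_2^2}{2M_4},
\end{equation}
and $t$ is large. Constants implied by $O(\cdot)$ and $\asymp$ do not depend on $t$.

\paragraph{Step 1: The form of the equations.}
Define probability distributions on the patterns by $\mu(\bu)\propto w_{\bu}m_{\bu}$ and $\nu(\bu)\propto q(\bu;\bb)m_{\bu}$. Let $\rho_{n,j}$ be the mean of $P_j(\theta)$ under the density
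\[
h_n(\theta)\propto z^{2n}\prod_k(1+x_kz)^{-2}f(\theta).
\]
Since $q(\bu|\theta;\bb)=\bx^{\bu}z^{|\bu|}/\prod_k(1+x_kz)$, we have $s_{\bu,j}=Dm_{\bu}(\rho_{|\bu|,j}-u_j)$. So, for any weights, $\sum_{\bu}w_{\bu}\psi_\gamma(\bb;\bu)$ is a smooth positive multiple of the vector with components
\begin{equation}\label{eq:G}
G_j=\mu(u_j=1)-\nu(u_j=1)-\sum_{\bu}\{\mu(\bu)-\nu(\bu)\}\rho_{|\bu|,j}.
\end{equation}
By Eq.~\eqref{eq:comp},
\begin{equation}\label{eq:size}
\mu(\bu)\asymp\frac{w_{\bu}\bx^{\bu}}{\sum_{\bv}w_{\bv}\bx^{\bv}}\quad(w_{\bu}>0),
\qquad
\nu(\bu)\asymp\frac{\bx^{2\bu}}{\prod_k(1+x_k^2)},
\qquad
\rho_{n,j}=O(x_j).
\end{equation}
All moments of $z$ are finite. Hence, with $n=|\bu|$, the functions
\begin{equation}\label{eq:smooth}
m_{\bu}/\bx^{\bu},\qquad q(\bu;\bb)m_{\bu}/\bx^{2\bu},\qquad\rho_{n,j}/x_j
\end{equation}
extend smoothly to $\bx\in[0,\infty)^3$. At the origin, the first two equal $M_{2n}/M_n$ and $M_{2n}$.

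Let $\tau_n=n-\sum_j\rho_{n,j}$ for real $n\in[0,3]$. From $\int h_n'=0$ we get $\tau_n=\int\theta h_n\,d\theta/(2D)$, so $d\tau_n/dn$ is the variance of $h_n$. This variance is $\asymp1$, because $ce^{-6D|\theta|}f\le h_n\le Ce^{6D|\theta|}f$. At a root, summing Eq.~\eqref{eq:G} over $j$ gives $\sum_{\bu}\{\mu(\bu)-\nu(\bu)\}\tau_{|\bu|}=0$. Subtracting $\tau_0$ or $\tau_3$ from each $\tau_{|\bu|}$, and ordering the items so that $x_1\ge x_2\ge x_3$, we find
\begin{equation}\label{eq:ends}
1-\mu(\bm0)\asymp1-\nu(\bm0)\asymp\frac{x_1^2}{1+x_1^2},
\qquad
1-\mu(\bm1)\asymp1-\nu(\bm1)\asymp\frac{1}{1+x_3^2}.
\end{equation}

\paragraph{Step 2: Location of the population roots.}
Suppose there are population roots with $t\to\infty$ and $x_3\to0$. By $G_3=0$ and Eq.~\eqref{eq:size}, $\mu(\bm1)=O(x_3)$. That is, $tx_1x_2=O(1+x_1x_2+tx_1x_2x_3)$, which forces $tx_1x_2=O(1)$. It follows that $\mu(\bm0)\to1$. By Eq.~\eqref{eq:ends}, $x_1\to0$, and both $\mu(\bm0)$ and $\nu(\bm0)$ are $1-O(x_1^2)$.

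The sum in $G_3$ is therefore $O(x_3x_1^2)$. With $\kappa=M_6/(M_2M_3)$, the smoothness in Eq.~\eqref{eq:smooth} gives
\begin{align*}
\mu(u_3=1)&=M_2x_3\bigl\{\tfrac12(x_1+x_2)+\kappa tx_1x_2\bigr\}\{1+O(x_1)\},\\
\nu(u_3=1)&=M_2x_3^2\{1+O(x_1)\}.
\end{align*}
The equation $G_3=0$ becomes
\[
\tfrac12(x_1-x_3)+\tfrac12(x_2-x_3)+\kappa tx_1x_2=O(x_1^2).
\]
All three terms are nonnegative. The first forces $x_3/x_1\to1$, hence $x_2/x_1\to1$. The third then forces $t=O(1)$, a contradiction.

Thus, for large $t$, the coordinate $x_3$ is bounded away from zero uniformly over the roots. Eqs.~\eqref{eq:size} and \eqref{eq:ends} give $(1+x_3^2)^{-1}\asymp1-\mu(\bm1)=O(1/(tx_3))$, so $t=O(x_3)$. Every root therefore satisfies $\eta_j:=t/x_j\le L$ for all $j$, with a constant $L$ that we take larger than $\lambda/M_1$.

\paragraph{Step 3: Uniqueness and nonsingularity.}
Put $\epsilon=1/t$. By the symmetry used in Appendix \ref{appA}, the statement about Eq.~\eqref{eq:smooth} has a mirror image in the variables $1/x_j=\epsilon\eta_j$, with exponents $\bm1-\bu$ and with $1-\rho_{n,j}$ in place of $\rho_{n,j}$. Let $S$ denote smooth functions of $(\bm\eta,\epsilon)\in[0,L]^3\times[0,1]$, possibly different at each occurrence. Then
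\[
\mu(u_j=0)=\epsilon^2\eta_j(\lambda M_2/M_1+\epsilon S),
\qquad
\nu(u_j=0)=\epsilon^2\eta_j(M_2\eta_j+\epsilon S),
\]
while $\mu(\bu)-\nu(\bu)=\epsilon^2S$ and $1-\rho_{n,j}=\epsilon\eta_jS$. Since $\mu-\nu$ has total mass zero, Eq.~\eqref{eq:G} gives
\[
G_j=M_2\epsilon^2\eta_j\{\eta_j-\lambda/M_1-\epsilon R_j(\bm\eta,\epsilon)\}
\]
with $R$ smooth. For small $\epsilon$, the map $\bm\eta\mapsto(\lambda/M_1)\bm1+\epsilon R(\bm\eta,\epsilon)$ is a contraction of $[0,L]^3$ into its interior, and $\mathrm{Id}-\epsilon\,\partial R/\partial\bm\eta^\top$ is nonsingular. Hence $\Psi$ has exactly one root $\bb^*$ in $\mathbb{R}^3$, and $V(\bb^*)$ is nonsingular.

\paragraph{Step 4: A second sample root.}
We use the rescaling familiar from bifurcation theory (Crandall \& Rabinowitz, 1971). Keep the weights with $|\bu|\le1$ fixed, and let the other four, collected in $\bw$, vary near their values $\bw^0$ in Eq.~\eqref{eq:w}. Let $w_{jk}$ be the weight of the pattern with exactly items $j$ and $k$ correct.

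By Eq.~\eqref{eq:smooth}, $F_j(\bx,\bw)=G_j/(M_2x_j)$ is smooth for $\bx\in[0,\infty)^3$ and vanishes at $\bx=\bm0$. For $\{j,k,l\}=\{1,2,3\}$, its linear part in $\bx$ is
\[
\frac{w_{jk}x_k+w_{jl}x_l}{2\lambda}-x_j .
\]
At $\bw^0$, its quadratic part is $\kappa tx_kx_l$ plus a form that does not depend on $t$.

For $r\ge0$ and small $\bm d\perp\bm1$, set $H(r,\bm d,\bw)=F(r(\bm1+\bm d),\bw)/r$. This function is smooth up to $r=0$, and the rule $H(-r,\cdot)=2H(0,\cdot)-H(r,\cdot)$ extends it to a $C^1$ function. At $(0,\bm0,\bw^0)$ we have $H=\bm0$. There, the derivative in $\bm d$ is $-\tfrac32$ times the identity on $\bm1^\perp$. By symmetry among the items, the derivative in $r$ is $(\kappa t+c_0)\bm1$, with $c_0$ independent of $t$.

Fix $t$ large enough for Step 3 and for $\kappa t+c_0>0$. The implicit function theorem gives $C^1$ functions $r(\bw)$ and $\bm d(\bw)$ that solve $H=\bm0$ and vanish at $\bw^0$. Raising the three weights $w_{jk}$ together changes $H$ at the rate $\lambda^{-1}\bm1$, so $\nabla r(\bw^0)\ne\bm0$.

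Patterns with $|\bu|=1$ never occur in the sample. The sample equation is thus $G=\bm0$ with the weights $\hat w_{\bu}=\hat p(\bu)/\hat p(\bm0)$, which are defined with probability tending to one. The other five patterns have positive probability, so $\sqrt I(\hat{\bw}-\bw^0)$ has a nondegenerate centered normal limit. By the delta method, $\Pr\{r(\hat{\bw})>0\}\to1/2$, while $r(\hat{\bw})$ and $\bm d(\hat{\bw})$ tend to zero in probability.

With probability tending to $1/2$, therefore, $\bx=r(\hat{\bw})\{\bm1+\bm d(\hat{\bw})\}$ has positive coordinates and gives a sample root, whose difficulties $b_j=-D^{-1}\log x_j$ diverge. Let $\hb$ be this root when it exists, and any other root when it does not. Some root exists with probability tending to one, by the implicit function theorem applied to $A(\bb)\hp=\bm0$ at $(\bb^*,\bp)$. This estimator is inconsistent. \qed

\end{document}
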